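\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}

\newcommand{\calm}{\mathcal{M}}
\newcommand{\cals}{\mathcal{S}}
\newcommand{\calt}{\mathcal{T}}
\newcommand{\NC}{\mathrm{NC}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{center}
{\LARGE When Can a Jukes--Cantor Mixture on a\\[4pt]
Nearly Circular Set of Trees Be Mimicked?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\bfseries Abstract--}
Mixtures on two different sets of trees can produce the same distribution of
site patterns. We ask which pairs of sets allow this under the Jukes--Cantor
model, when branch lengths are positive and finite, every tree is used, and the
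number of classes is unrestricted. We answer the question whenever one of the
two sets is \emph{nearly circular}, meaning that all but at most one of its
trees fit a common circular ordering of the taxa. The other set is arbitrary.
In this case the two models are identical if the sets have the same convex
partitions of the taxa, and are disjoint otherwise. No genericity is assumed.

The criterion fails if two exceptional trees are permitted, or if the model has
fewer than four states. It determines all sets of unresolved trees that can
mimic a binary tree on $n$ taxa. Trees with at most $\lfloor n/2\rfloor-1$ of
its $n-3$ internal edges suffice, and this bound cannot be lowered. We also give
an explicit three-class mixture on three binary trees that equals a three-class
mixture on three others.

\section*{}

When the sites of an alignment have different histories, one would like to
recover the set of trees on which they evolved. One would also like to do so
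without assuming that all sites on a given tree share branch lengths. It is
therefore useful to know what a distribution of site patterns says about the set
of trees when heterogeneity is not limited at all.

For two-state models it may say little, since two classes on one tree can
already imitate a different tree \citep{MS07,SV07}. The Jukes--Cantor (JC) model
behaves better. \citet[Theorem 3]{ARS12} proved that if a JC mixture with
positive weights and branch lengths mimics a mixture on a single tree $T$, then
each of its trees is $T$ or a contraction of $T$. Their Theorem 4 shows that $T$
itself can be absent: the two trees obtained by contracting one or the other of
two adjacent edges are together able to mimic $T$.

These theorems give a necessary condition and one construction. They lead to the
question studied here. \emph{What must two sets of trees have in common for a JC
mixture on one to mimic a JC mixture on the other?} The question appears not to
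have been considered, even when one set is a single tree and the other consists
of its contractions.

\subsection*{Linear tests and identifiability}

Most identifiability theorems for mixtures bound the number of classes and
exclude an exceptional set of parameters. This is so for the results on
two-class and three-class JC mixtures \citep{APRS11,LS15}, and for those on
large mixtures \citep{RS12,KS25}. For phylogenetic networks, \citet{BHIM26}
remove the exceptional set at level 1. In a network model, however, each
displayed tree inherits its parameters from the network, so the classes cannot
vary freely.

With an unrestricted number of classes the model is convex, and the natural
tools are linear. \citet{Lake87} found linear invariants for quartets, and
\citet{SV07} used inequalities of this kind, called linear tests, to separate
mixtures on two different binary trees. \citet{MMS08} described the set of all
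mixtures as a polytope with one vertex for each partition of the taxa. For a
single tree, the vertices given by its convex partitions are linearly
independent and span the space of mixtures \citep{SF95,CS17}.

\subsection*{Mimicking between sets of trees}

The difficulty with several trees is that the polytope is far from a simplex.
The number of partitions of $n$ taxa grows faster than exponentially, while
there are only $4^n$ site patterns. Many weightings of the partitions therefore
give the same distribution.

We show that this ambiguity disappears on a large family of faces. These faces
contain every mixture on trees that share a circular ordering, together with one
further tree of any shape. On them we obtain a necessary and sufficient
condition for mimicking, valid for all positive parameters. One ingredient comes
from map coloring, where it is known that noncrossing partitions give
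independent vectors when four colors are available \citep{Tutte93}. The main new
steps are to show that independence survives the addition of an arbitrary tree,
and to exclude every other partition by linear tests on at most eight taxa.

\section*{Jukes--Cantor Mixture Models}

Let $X$ be a set of $n\ge 3$ taxa. Trees are unrooted, have leaf set $X$, have
no vertices of degree 2, and may have polytomies. If $C$ is a set of internal
edges of $T$, then $T/C$ is the \emph{contraction} obtained by shrinking each of
them to a point.

A \emph{JC distribution} on $T$ has uniform base frequencies and a length
$0<\ell_e<\infty$ on every edge $e$, pendant edges included. We write
$\theta_e=\exp(-4\ell_e/3)\in(0,1)$.

For a nonempty set $\calt$ of trees, let $\calm_\calt$ be the set of all
mixtures
$$s_1p_1+\cdots+s_rp_r,\qquad s_i>0,\quad s_1+\cdots+s_r=1,$$
where each $p_i$ is a JC distribution on a tree of $\calt$ and each tree of
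$\calt$ is used at least once. The number of classes $r$ is finite but otherwise
free. In the terminology of \citet{ARS12}, $\calm_\calt$ \emph{weakly mimics}
$\calm_\cals$ if the two sets intersect, and \emph{completely mimics} it if
$\calm_\cals\subseteq\calm_\calt$.

The \emph{span} of $B\subseteq X$ in $T$ is the smallest subtree containing $B$.
A partition $F$ of $X$ is \emph{convex} on $T$ if the spans of its blocks are
vertex-disjoint, or equivalently if every two blocks are separated by an edge.
Let $\Pi(T)$ be the set of these partitions, and put
$$\Pi(\calt)=\bigcup_{T\in\calt}\Pi(T).$$
The two-block members of $\Pi(\calt)$ are the splits of its trees. Members with
more blocks also carry information on which splits occur in the same tree.

For any partition $F$, let $D_F$ be the distribution in which each block
receives one uniformly random nucleotide, independently of the other blocks. We
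use the random cluster description of the JC model \citep{MMS08,CS17}. Keep each
edge $e$ independently with probability $\theta_e$, and give each resulting
component an independent uniform nucleotide. The leaves then have the JC
distribution. Every mixture can thus be written as
\begin{equation}\label{eq:weights}
p=\sum_F w(F)D_F,
\end{equation}
where the \emph{partition weight} $w(F)$ is the probability that the components
at a random site divide $X$ as $F$.

\begin{lemma}\label{lem:open}
For any $\calt$, the partition weights of mixtures in $\calm_\calt$ are exactly
the probability vectors with support $\Pi(\calt)$.
\end{lemma}

\begin{proof}
Components of a tree always give a convex partition. Conversely, a convex
partition $F$ is obtained by keeping exactly the edges in its spans, which has
positive probability. So the set $W$ of attainable weights lies in the open
simplex on $\Pi(\calt)$.

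The set $W$ is convex. Its closure contains the vertex indexed by $F$: choose a
class on a tree where $F$ is convex, let its mixing weight tend to 1, and let
$\theta_e$ tend to 1 on the spans and to 0 elsewhere. The closure is therefore
the whole simplex. A convex set contains the relative interior of its closure,
so $W$ is the open simplex.
\end{proof}

\section*{Results}

\subsection*{Nearly Circular Sets of Trees}

Place the taxa around a circle. A tree \emph{fits} this ordering if each of its
splits divides the taxa into two arcs. This holds whenever the tree is drawn
inside the circle without crossings.

\begin{defn}
A set of trees is \emph{nearly circular} if there is a circular ordering of $X$
that all but at most one of its trees fit.
\end{defn}

Every set of one or two trees is nearly circular. So is the set of trees
displayed by a network drawn without crossings in a disc, with its taxa on the
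boundary, and every level-1 network has such a drawing. One arbitrary tree may
be added to such a set. A nearly circular set can contain exponentially many
trees.

\begin{thm}\label{thm:main}
Consider the JC model with positive finite branch lengths and an unrestricted
number of classes. Let $\cals$ be a nearly circular set of trees on $X$, and let
$\calt$ be any set of trees on $X$, both nonempty. The following are equivalent:
\begin{enumerate}
\item[(i)] $\calm_\cals$ and $\calm_\calt$ share a distribution;
\item[(ii)] $\Pi(\cals)=\Pi(\calt)$;
\item[(iii)] $\calm_\cals=\calm_\calt$.
\end{enumerate}
\end{thm}

Informally, such a mixture reveals the convex partitions of its trees, and
nothing more about which trees are present. Weak and complete mimicking
coincide, so whether mimicking is possible does not depend on the branch
lengths. The competing set $\calt$ is not assumed to be nearly circular.

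Theorem \ref{thm:main} follows from a stronger fact, that the weights in
\eqref{eq:weights} are identifiable. Two disjoint pairs of taxa \emph{cross} if
their chords in the circle intersect, and two blocks cross if they contain
crossing pairs. Let $\NC$ be the set of \emph{noncrossing} partitions, those in
which no two blocks cross.

\begin{thm}\label{thm:simplex}
Fix a circular ordering of $X$ and any tree $T$ on $X$. Let $w$ and $w'$ be
nonnegative functions on the partitions of $X$, with $w$ supported in
$\NC\cup\Pi(T)$. If
$$\sum_F w(F)D_F=\sum_F w'(F)D_F,$$
then $w=w'$.
\end{thm}

Geometrically, $\NC\cup\Pi(T)$ is the vertex set of a face of the mixture
polytope, and this face is a simplex. The proof is in the Appendix.

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $F$ is convex on a tree that fits the ordering, then any two of its blocks
lie in complementary arcs, so $F\in\NC$. Hence
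$\Pi(\cals)\subseteq\NC\cup\Pi(T)$ for some tree $T$. Under (i), Theorem
\ref{thm:simplex} shows that the two mixtures have equal partition weights.
Their supports are $\Pi(\cals)$ and $\Pi(\calt)$, which gives (ii). Lemma
\ref{lem:open} shows that (ii) implies (iii), and (iii) clearly implies (i).
\end{proof}

\subsection*{Mimicking by Unresolved Trees}

We can now close the gap between Theorems 3 and 4 of \citet{ARS12} for the JC
model, when the number of classes is free. Call $\calt$ a \emph{cover} of $T$ if
its members are contractions of $T$ and every partition in $\Pi(T)$ is convex on
at least one of them.

\begin{thm}\label{thm:cover}
Let $p$ be a JC distribution, with positive finite branch lengths, on a binary
tree $T$ with $n\ge4$ leaves. Then $p\in\calm_\calt$ if, and only if, $\calt$ is
a cover of $T$. Moreover:
\begin{enumerate}
\item[(a)] The contractions of $T$ with at most $\lfloor n/2\rfloor-1$ internal
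edges form a cover. Every cover has a member with at least that many internal
edges.
\item[(b)] For nonempty sets $C_1,C_2$ of internal edges, $\{T/C_1,T/C_2\}$ is a
cover if, and only if, each edge of $C_1$ shares exactly one vertex with each
edge of $C_2$.
\item[(c)] If every member of a cover lacks at least $k$ edges of $T$, then the
cover has at least $(9/8)^{k/3}$ members.
\end{enumerate}
\end{thm}

By (a), data can fit a resolved tree perfectly although no site evolved on a
tree with more than about half of its internal edges. By (c), this requires a
number of trees exponential in $n$. Part (b) shows that adjacency in the
construction of \citet{ARS12} is necessary. It also shows that, with more
classes, one tree may lose an edge while the other loses all four of its
neighbors, if these are internal.

\subsection*{Mimicking by Resolved Trees}

Different sets of binary trees can also have the same convex partitions. Let
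$T_1$ and $T_2$ be obtained from a binary tree $T$ by NNI moves at adjacent
internal edges $e_1$ and $e_2$. Since $T_i$ refines $T/\{e_i\}$, Theorem
\ref{thm:cover}(b) gives $\Pi(T)\subseteq\Pi(T_1)\cup\Pi(T_2)$. The models on
$\{T_1,T_2\}$ and $\{T,T_1,T_2\}$ are therefore equal.

With three trees on each side, the two sets can be disjoint, and one class per
tree is enough. Triples that linear invariants do not separate already arise in
the work of \citet{LS15}. The next statement adds an exact coincidence at
positive parameters.

\begin{prop}\label{prop:three}
For each $n\ge5$ there are six distinct binary trees such that a three-class JC
mixture on the first three equals a three-class JC mixture on the other three.
All mixing weights are $1/3$, and all branch lengths are positive and finite.
\end{prop}

\begin{proof}
Let $X=\{1,\dots,5\}$. For $\{i,j,k\}=\{1,2,3\}$, let $T_{ij}$ have cherries
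$\{i,4\}$ and $\{j,5\}$. Put $\theta=3/4$ on the pendant edge of $k$ and
$\theta=1/2$ on all other edges. Let $w$ give the partition weights of the equal
mixture on $T_{12},T_{23},T_{31}$. Exchanging taxa 1 and 2 produces the mixture
on $T_{21},T_{13},T_{32}$, so it suffices to show that this exchange fixes $w$.

Since $w$ is invariant under cyclic permutations of $1,2,3$, only partitions
fixed by no transposition of these taxa need checking. These are the partitions
$i4|j5|k$. So we must compare $w(14|25|3)$ with $w(24|15|3)$.

Among the three trees, the first partition is convex only on $T_{12}$. It
requires that the four cherry edges be kept, and that at most one edge at the
central vertex be kept. This has probability
$\frac1{16}\cdot\frac38=\frac3{128}$. The second is convex on $T_{23}$ and
$T_{31}$. On each it determines the status of all seven edges, and has
probability $\frac34\cdot2^{-6}=\frac3{256}$. Both weights are thus $1/128$.

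For larger $n$, attach the same rooted binary subtree, with the same branch
lengths, at taxon 5 in every class. This applies one linear map to both
distributions, as in Proposition 1 of \citet{ARS12}.
\end{proof}

\subsection*{Limits of the Criterion}

The definition of a nearly circular set cannot be relaxed to allow two
exceptional trees.

\begin{prop}\label{prop:sharp}
Let $\cals$ consist of the three binary trees on $\{a,b,c,d,e\}$ in which $e$
belongs to no cherry. Let $\calt$ consist of all fifteen binary trees. Then
$\calm_\cals\subseteq\calm_\calt$, although $\Pi(\cals)\ne\Pi(\calt)$.
\end{prop}

\begin{proof}
The partition $ae|bcd$ is in $\Pi(\calt)$ but not in $\Pi(\cals)$.

Let $\mu_F=\prod_{B\in F}(-1)^{|B|-1}(|B|-1)!$ be the M\"obius function of the
partition lattice. Its sum over the refinements of a partition is zero unless
all blocks of that partition are singletons. The value of $4^{|F|}D_F$ at a site
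pattern is 1 if the pattern is constant on each block of $F$, and 0 otherwise.
Since five taxa cannot have five different nucleotides,
\begin{equation}\label{eq:mobius}
\sum_F\mu_F\,4^{|F|}D_F=0.
\end{equation}
The positive coefficients are those with $|F|$ odd, and all these partitions lie
in $\Pi(\cals)$. This is clear if at most one block is not a singleton.
Otherwise the block sizes are $2,2,1$, and a two-element block avoiding $e$ is a
cherry of a tree in $\cals$.

Thus if $w$ has support $\Pi(\cals)$, then $w(F)-\delta\mu_F4^{|F|}$ is positive
for every $F$ when $\delta>0$ is small. These weights give the same
distribution, and hence sum to 1. Every partition of five taxa is in
$\Pi(\calt)$, so Lemma \ref{lem:open} completes the proof.
\end{proof}

Four states is also the exact threshold. For the symmetric model with
$\kappa>4$ states, restricting to patterns in four chosen states turns each
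partition distribution into $(4/\kappa)^{|F|}D_F$. Theorems
\ref{thm:main}--\ref{thm:cover} therefore hold for these models too. For
$\kappa=2$ or $3$, the analogue of \eqref{eq:mobius} holds on four taxa, where
every partition with an odd number of blocks is convex on the star. The same
perturbation then shows that the three resolved quartets together completely
mimic the star.

\section*{Conclusion}

For JC mixtures on a nearly circular set of trees, with positive finite branch
lengths and any number of classes, the identifiable feature of the set is its
collection of convex partitions. This includes every split of every tree. It
does not always include the trees themselves. An inferred tree may belong to no
site, and an inferred set of three binary trees may be disjoint from the true
one. Statements about splits and convex partitions are thus more robust to
unmodeled heterogeneity than statements about whole trees.

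These results concern exact distributions, and give no bound on the sequence
length needed to detect a partition of small weight. We have also not found the
fewest classes needed for a given instance of mimicking, or treated the Kimura
2-parameter model. Finally, Proposition \ref{prop:sharp} shows that some
hypothesis on $\cals$ is needed, but others may serve. We do not know whether
Theorem \ref{thm:main} holds whenever no four taxa are resolved in all three
ways by the trees of $\cals$.

\begin{thebibliography}{99}

\bibitem[Allman et al.(2011)]{APRS11}
Allman, E.~S., S.~Petrovi\'c, J.~A. Rhodes, and S.~Sullivant. 2011.
Identifiability of two-tree mixtures for group-based models.
IEEE/ACM Trans. Comput. Biol. Bioinform. 8:710--722.

\bibitem[Allman et al.(2012)]{ARS12}
Allman, E.~S., J.~A. Rhodes, and S.~Sullivant. 2012.
When do phylogenetic mixture models mimic other phylogenetic models?
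Syst. Biol. 61:1049--1059.

\bibitem[Banica and Bichon(2009)]{BB09}
Banica, T., and J.~Bichon. 2009. Quantum groups acting on 4 points.
J. Reine Angew. Math. 626:75--114.

\bibitem[Birkhoff and Lewis(1946)]{BL46}
Birkhoff, G.~D., and D.~C. Lewis. 1946. Chromatic polynomials.
Trans. Amer. Math. Soc. 60:355--451.

\bibitem[Brits et al.(2026)]{BHIM26}
Brits, J., N.~Holtgrefe, L.~van Iersel, and S.~Martin. 2026.
On tree-network distinguishability and full identifiability of phylogenetic
networks. arXiv:2607.12919.

\bibitem[Casanellas and Steel(2017)]{CS17}
Casanellas, M., and M.~Steel. 2017.
Phylogenetic mixtures and linear invariants for equal input models.
J. Math. Biol. 74:1107--1138.

\bibitem[Kagy and Sullivant(2025)]{KS25}
Kagy, B., and S.~Sullivant. 2025. Identifiability of large phylogenetic mixtures
for many phylogenetic model structures. arXiv:2508.05832.

\bibitem[Lake(1987)]{Lake87}
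Lake, J.~A. 1987. A rate-independent technique for analysis of nucleic acid
sequences: evolutionary parsimony. Mol. Biol. Evol. 4:167--191.

\bibitem[Long and Sullivant(2015)]{LS15}
Long, C., and S.~Sullivant. 2015.
Identifiability of 3-class Jukes--Cantor mixtures. Adv. Appl. Math. 64:89--110.

\bibitem[Matsen et al.(2008)]{MMS08}
Matsen, F.~A., E.~Mossel, and M.~Steel. 2008. Mixed-up trees: the structure of
phylogenetic mixtures. Bull. Math. Biol. 70:1115--1139.

\bibitem[Matsen and Steel(2007)]{MS07}
Matsen, F.~A., and M.~Steel. 2007. Phylogenetic mixtures on a single tree can
mimic a tree of another topology. Syst. Biol. 56:767--775.

\bibitem[Nguyen and Speed(1992)]{NS92}
Nguyen, T., and T.~P. Speed. 1992. A derivation of all linear invariants for a
nonbalanced transversion model. J. Mol. Evol. 35:60--76.

\bibitem[Penrose(1971)]{Penrose71}
Penrose, R. 1971. Applications of negative dimensional tensors. Pages 221--244
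in Combinatorial Mathematics and its Applications. Academic Press, London.

\bibitem[Rhodes and Sullivant(2012)]{RS12}
Rhodes, J.~A., and S.~Sullivant. 2012. Identifiability of large phylogenetic
mixture models. Bull. Math. Biol. 74:212--231.

\bibitem[Steel and Fu(1995)]{SF95}
Steel, M.~A., and Y.~X. Fu. 1995. Classifying and counting linear phylogenetic
invariants for the Jukes--Cantor model. J. Comput. Biol. 2:39--47.

\bibitem[\v{S}tefankovi\v{c} and Vigoda(2007)]{SV07}
\v{S}tefankovi\v{c}, D., and E.~Vigoda. 2007. Phylogeny of mixture models:
robustness of maximum likelihood and non-identifiable distributions.
J. Comput. Biol. 14:156--189.

\bibitem[Tutte(1993)]{Tutte93}
Tutte, W.~T. 1993. The matrix of chromatic joins.
J. Combin. Theory Ser. B 57:269--288.

\end{thebibliography}

\section*{Appendix: Mathematical Arguments}

Number the taxa $1,\dots,n$ around the circle. Subsets of $X$ carry the induced
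order. Refining $T$ enlarges $\Pi(T)$, so in proving Theorem \ref{thm:simplex}
we assume that $T$ is binary. We first show that $w'$ is supported in
$\NC\cup\Pi(T)$, and then that the corresponding $D_F$ are linearly independent.

We need a standard pairing. Let $Y\subseteq X$ have even size, and consider the
edges of $T$ with an odd number of members of $Y$ on each side. Each internal
vertex meets zero or two of them. They therefore form vertex-disjoint paths,
whose ends divide $Y$ into pairs. Call this pairing $M_T(Y)$.

The linear forms in the next proof are of the type introduced by \citet{Lake87}
and studied for more taxa by \citet{NS92}. We use their nonnegativity, as
\citet{SV07} and \citet{ARS12} do for quartets.

\begin{lemma}\label{lem:face}
Under the hypotheses of Theorem \ref{thm:simplex}, $w'$ is supported in
$\NC\cup\Pi(T)$.
\end{lemma}

\begin{proof}
On the nucleotides $\mathsf{A},\mathsf{G},\mathsf{C},\mathsf{T}$, let $\rho$
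take the values $1,-1,0,0$ and let $\tau$ take the values $0,0,1,-1$. For
disjoint $U,V\subseteq X$, let $L_{U,V}(p)$ be the expectation, over site
patterns $s$ drawn from $p$, of
$$\prod_{x\in U}\rho(s_x)\prod_{x\in V}\tau(s_x).$$
Then $L_{U,V}(D_F)$ has one factor for each block of $F$. The factor is 1 if the
block misses $U\cup V$. It is $1/2$ if the block meets exactly one of $U,V$, in
an even number of taxa. In all other cases it is 0. So $L_{U,V}(D_F)\ge0$, and
we say that $F$ \emph{accepts} $(U,V)$ if it is positive.

Suppose that $w'(F)>0$ and $F\notin\NC\cup\Pi(T)$. We find $(U,V)$ accepted by
$F$ and by no member of $\NC\cup\Pi(T)$. Applying $L_{U,V}$ to the two sums in
Theorem \ref{thm:simplex} then gives a contradiction.

\smallskip
\emph{Step 1: reduction to pairs.}
Say that two disjoint sets of taxa \emph{collide} if their spans in $T$ meet.
Colliding blocks contain colliding pairs. We claim there is a set $M$ of pairs,
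lying in distinct blocks of $F$, of which some two cross and some two collide.

We use the following elementary fact. If two equivalence relations on a set each
have more than one class, then some two elements are inequivalent under both.
The relations will be lying in the same arc of the circle after a set of taxa is
deleted, and lying in the same component of $T$ after a span is deleted.

Let blocks $A,B$ cross and let blocks $A',B'$ collide. If these are four
distinct blocks, choose a suitable pair from each.

If there are three, we may assume $B=B'$. Choose pairs $\alpha\subseteq A$ and
$\alpha'\subseteq A'$ such that $\alpha$ crosses $B$ and $\alpha'$ collides with
$B$. The fact, applied on $B$, gives a pair $\beta\subseteq B$ that crosses
$\alpha$ and collides with $\alpha'$.

If $\{A,B\}=\{A',B'\}$, apply the fact on $A$ to get a pair $\alpha\subseteq A$
that both crosses $B$ and collides with it. Then apply it on $B$ to get a pair
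that both crosses $\alpha$ and collides with it. This proves the claim.

\smallskip
\emph{Step 2: choice of the test.}
Take $M$ minimal with this property, so that $2\le|M|\le4$. Consider the graph
on $M$ whose edges are the crossings. If $|M|=2$, it has one edge. If $|M|=3$,
two colliding pairs do not cross, by minimality, so it has one or two edges. If
$|M|=4$, minimality forbids any crossing that involves either of two colliding
pairs, so it has one edge. In every case exactly two pairs $\nu,\nu'$ have odd
degree.

Let $Y$ be the union of $M$. Some two pairs of $M$ collide, so $M\ne M_T(Y)$.
Hence a pair of $M_T(Y)$ has its ends in distinct pairs $\eta,\eta'$ of $M$. A
graph with at most two edges is bipartite. We can therefore color $M$ with two
colors so that $\nu,\nu'$ differ and $\eta,\eta'$ differ. Let $U$ and $V$ be the
unions of the color classes. Then $F$ accepts $(U,V)$.

\smallskip
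\emph{Step 3: no member of $\NC\cup\Pi(T)$ accepts.}
Suppose $F'$ accepts $(U,V)$. In particular, each of its blocks meets $Y$ in an
even number of taxa.

If $F'\in\Pi(T)$, an edge outside all spans has a union of blocks on each side,
so it is not used by the paths of $M_T(Y)$. Each pair of $M_T(Y)$ thus lies in a
block of $F'$. One of these pairs meets both $U$ and $V$, which is impossible.

If $F'\in\NC$, give the members of $Y$ alternating signs in increasing order.
Let $B$ be a block of $F'$. A member of $Y$ between two successive members of
$B\cap Y$ belongs to another block, which lies wholly between them. There is
therefore an even number of such members. So the signs alternate along $B\cap Y$
and sum to zero, and it follows that they sum to zero on $U$. On the other hand,
the two signs of a pair in $M$ agree exactly when an odd number of other pairs
cross it. As $U$ contains just one of $\nu,\nu'$, its signs sum to $\pm2$, a
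contradiction.
\end{proof}

For linear independence we use Fourier coordinates. Write
$\Gamma=\mathbb Z_2\times\mathbb Z_2=\{0,1,2,3\}$, with $1+2=3$. The Fourier
transform of $D_F$ is the function on $\Gamma^X$ given by
$$\varphi_F(g)=\begin{cases}
1&\text{if }\sum_{x\in B}g_x=0\text{ for every }B\in F,\\
0&\text{otherwise.}\end{cases}$$
All functions $f$ below are linear combinations of the $\varphi_F$, so they
vanish unless $\sum_xg_x=0$. We call $g$ \emph{nowhere zero} if every $g_x\ne0$.

Let $u_0=1,u_1,u_2,u_3$ be the usual basis of the quaternions $\mathbb H$, so
that $u_1u_2=u_3$ and $u_su_t=\pm u_{s+t}$. Associate with $f$ the multilinear
form on $\mathbb H^n$ defined by
$$\widehat f(u_{g_1},\dots,u_{g_n})=f(g)\,\re(u_{g_1}\cdots u_{g_n}).$$
Sign changes of this kind are familiar from planar edge colorings
\citep{Penrose71} and from the quantum symmetries of four points \citep{BB09}.
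The next lemma is known in those settings and follows from the determinant of
\citet{Tutte93}. We include a proof because we need the formula.

\begin{lemma}\label{lem:nc}
For $F\in\NC$,
\begin{equation}\label{eq:trace}
\widehat\varphi_F(z_1,\dots,z_n)=\prod_{B\in F}\re\Big(\prod_{i\in B}z_i\Big),
\end{equation}
where each inner product is taken in increasing order. The functions
$\varphi_F$, $F\in\NC$, are linearly independent. Those for which $F$ has no
singleton block remain independent when restricted to nowhere zero vectors.
\end{lemma}

\begin{proof}
At basis vectors, both sides of \eqref{eq:trace} vanish unless every block has
sum zero. In that case each block has product $\pm1$. A noncrossing partition
has a block of consecutive elements. Factoring out its product and repeating
proves \eqref{eq:trace}.

Over $\mathbb C$, the quaternions become the $2\times2$ matrices and $\re$
becomes half the trace. Substitute $z_i=(1,\alpha_i)^{\top}(\beta_i,-1)$, with
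indeterminates $\alpha_i,\beta_i$. Then \eqref{eq:trace} becomes
$$2^{-|F|}\prod_i(\beta_i-\alpha_{i^+}),$$
where $i^+$ is the cyclic successor of $i$ in its block. For the lexicographic
order with $\alpha_1>\beta_1>\alpha_2>\beta_2>\cdots$, the leading monomial is
$$\prod_{i\text{ first in its block}}\alpha_i
  \prod_{i\text{ not last in its block}}\beta_i.$$
The first and last elements of the blocks determine a noncrossing partition.
Indeed, reading from left to right, each element that is not first must join the
most recently opened block that is still open. The leading monomials are
therefore distinct, which proves independence.

Finally, suppose a combination over noncrossing partitions without singletons
vanishes at all nowhere zero vectors. Its product with
$\prod_x(1-\mathbf 1[g_x=0])$ then vanishes everywhere. Multiplying $\varphi_F$
by $\mathbf 1[g_x=0]$ makes $x$ a singleton, and the partition stays
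noncrossing. Expanding gives a relation over $\NC$ in which the partitions
without singletons keep their coefficients. These must be zero.
\end{proof}

For $t\in\{1,2,3\}$ and nowhere zero $g$, let $y_1<\dots<y_m$ be the taxa with
$g_y\ne t$. Write $g+te_y$ for the result of adding $t$ in position $y$, and set
$$K_tf(g)=\sum_{j=1}^m(-1)^{j-1}f(g+te_{y_j}).$$
Only nowhere zero vectors occur in this sum. We say that $f$ satisfies the
\emph{circular equations} if $K_tf(g)=0$ for all such $t$ and $g$. These are
identities of Kempe chain type, in the spirit of \citet{BL46}. For four taxa
they include the invariant in Lemma 16 of \citet{APRS11}.

\begin{lemma}\label{lem:eq}
\begin{enumerate}
\item[(a)] For $F\in\NC$, the function $\varphi_F$ satisfies the circular
equations.
\item[(b)] Fix $a\in X$. If $K_tf(g)=0$ for all $t$ and all nowhere zero $g$
with $g_a\ne t$, then $f$ satisfies all the circular equations.
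\end{enumerate}
\end{lemma}

\begin{proof}
Let $d_t(z)=(u_tz-zu_t)/2$. This derivation of $\mathbb H$ annihilates $u_0$ and
$u_t$, and sends each other $u_s$ to $u_tu_s$. For a multilinear form $\Phi$,
put
$$J_t\Phi(z_1,\dots,z_n)=\sum_i\Phi(z_1,\dots,d_tz_i,\dots,z_n).$$
Moving $u_t$ from position $y_j$ to the front of a product passes $j-1$
anticommuting factors. Hence
$$J_t\widehat f(u_{g_1},\dots,u_{g_n})
   =\re(u_tu_{g_1}\cdots u_{g_n})\,K_tf(g).$$
The real part is $\pm1$ if $\sum_xg_x=t$, and otherwise $K_tf(g)=0$. So the left
side vanishes exactly when $K_tf(g)$ does.

Since $d_t$ is a derivation and $\re(d_tz)=0$, the operator $J_t$ annihilates
each factor in \eqref{eq:trace}. This proves (a).

For (b), restrict all forms to the span of $u_1,u_2,u_3$, with coordinate
functions $\lambda_1,\lambda_2,\lambda_3$. The hypothesis says that
$$J_t\widehat f=\lambda_t(z_a)\,h_t,\qquad t=1,2,3,$$
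where $h_t$ is a form in the other variables. From $d_1d_2-d_2d_1=d_3$ we get
$J_2J_1-J_1J_2=J_3$. Also $\lambda_1\circ d_2=\lambda_3$ and
$\lambda_2\circ d_1=-\lambda_3$. Applying the operator identity to $\widehat f$
gives
$$\lambda_3(z_a)(h_1+h_2)+\lambda_1(z_a)J_2h_1-\lambda_2(z_a)J_1h_2
  =\lambda_3(z_a)h_3.$$
Thus $h_3=h_1+h_2$. By cyclic symmetry, $h_1=h_2+h_3$ and $h_2=h_3+h_1$. These
three equations force $h_1=h_2=h_3=0$.
\end{proof}

Part (b) lets us merge the two taxa of a cherry even when they are far apart on
the circle. This is the basis of the following induction.

\begin{lemma}\label{lem:tree}
Let $T$ be binary, and let $f=\sum c_F\varphi_F$, where $F$ ranges over the
partitions in $\Pi(T)$ without singletons. If $f$ satisfies the circular
equations, then $c_F=0$ for every $F\notin\NC$.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n\le3$ every partition is noncrossing, so let
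$n\ge4$. By Lemma \ref{lem:eq}(a) we may subtract the noncrossing terms. Call
$F$ \emph{active} if $c_F\ne0$. Every active partition now has a crossing, and
we must show there are none.

Let $\{a,b\}$ be any cherry of $T$. The span of a block of size at least 2
containing $a$ or $b$ includes their common neighbor. So $a$ and $b$ lie in the
same block of each active partition.

\smallskip
\emph{Step 1: $\{a,b\}$ is a block of every active partition.}
On $X'=X\setminus\{b\}$, define $f'=\sum c_F\varphi_{F|X'}$, summing over the
active $F$ in which the block of $a$ and $b$ has a third element. The partitions
$F|X'$ are distinct, have no singletons, and are convex on $T|X'$. If $g$ is
nowhere zero and $g_a\ne g_b$, then $f(g)=f'(g')$, where $g'_a=g_a+g_b$ and the
other entries are unchanged.

Given $t$ and a nowhere zero $g'$ with $g'_a\ne t$, define $g$ by $g_b=t$ and
$g_a=g'_a+t$. The list $y_1,\dots,y_m$ is the same for $g$ and $g'$. In every
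term of $K_tf(g)$, the entry at $a$ differs from $t$. Hence
$K_tf'(g')=K_tf(g)=0$. By Lemma \ref{lem:eq}(b), $f'$ satisfies all the circular
equations.

By induction, each $F$ in this sum becomes noncrossing when $b$ is deleted. By
symmetry it also does when $a$ is deleted. Any crossing in $F$ is therefore
between $\{a,b\}$ and a pair $\{x,y\}$ in another block. But a third element of
the block of $a$ and $b$ is separated from one of them by the chord $xy$. This
gives a crossing that avoids the other, a contradiction. So the sum defining
$f'$ is empty.

\smallskip
\emph{Step 2: every crossing involves the block $\{a,b\}$.}
By Step 1,
$$f(g)=\mathbf 1[g_a=g_b]\,f''(g|X''),$$
where $X''=X\setminus\{a,b\}$ and $f''=\sum c_F\varphi_{F|X''}$. Taking
$g_a=g_b=t$ in $K_tf(g)=0$ shows that $f''$ satisfies the circular equations.
The partitions $F|X''$ are again distinct, convex and without singletons. By
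induction they are noncrossing.

\smallskip
\emph{Step 3: $f$ vanishes at nowhere zero vectors.}
The tree has a second cherry $\{a',b'\}$, disjoint from the first. Steps 1 and 2
apply to both. In every active partition, then, the two cherries are blocks,
they cross each other, and no other two blocks cross.

Suppose $f(g)\ne0$ for a nowhere zero $g$. Changing the common value on either
cherry does not change $f(g)$, so we may assume
$g_a=g_b=g_{a'}=g_{b'}=1$. Consider $K_3f(g+3e_a)$. Only the terms for $a$ and
$b$ can be nonzero, and each equals $f(g)$ apart from its sign.

Choose an active $F$ with $\varphi_F(g)=1$. The taxa strictly between $a$ and
$b$ consist of exactly one of $a',b'$, together with whole blocks of $F$. Each
such block has sum zero, so it has an even number of entries in $\{1,2\}$. An
odd number of the $y_j$ therefore lie between $a$ and $b$, and the two signs
agree. This gives $K_3f(g+3e_a)=\pm2f(g)\ne0$, a contradiction.

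\smallskip
Finally, $T$ fits some circular ordering, for which all its convex partitions
are noncrossing. Applying the last assertion of Lemma \ref{lem:nc} with that
ordering shows that every $c_F$ is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:simplex}]
By Lemma \ref{lem:face}, $c=w-w'$ is supported in $\NC\cup\Pi(T)$, and
$\sum c_F\varphi_F=0$. Suppose $c\ne0$. Let $N(F)$ be the union of the blocks of
$F$ of size at least 2. Choose $Z$ maximal among the sets $N(F)$ with
$c_F\ne0$. It is nonempty, since a single $\varphi_F$ is not zero.

If $g$ is nonzero exactly on $Z$, then $\varphi_F(g)\ne0$ requires
$N(F)\supseteq Z$. By maximality,
$$\sum_{N(F)=Z}c_F\,\varphi_{F|Z}$$
vanishes at all nowhere zero vectors on $Z$. Its noncrossing part satisfies the
circular equations, by Lemma \ref{lem:eq}(a), and hence so does the remaining
part. That part involves only partitions convex on $T|Z$, so its coefficients
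vanish by Lemma \ref{lem:tree}. The other coefficients then vanish by Lemma
\ref{lem:nc}. This contradicts the choice of $Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
By Theorem \ref{thm:main} with $\cals=\{T\}$, we have $p\in\calm_\calt$ exactly
when $\Pi(\calt)=\Pi(T)$. Comparing two-block partitions shows that this forces
every member of $\calt$ to be a contraction of $T$. Since
$\Pi(T/C)\subseteq\Pi(T)$, the equality says that $\calt$ is a cover.

(a) Let $F\in\Pi(T)$ have $j$ blocks of size at least 2, so that
$j\le\lfloor n/2\rfloor$. If $j=0$, then $F$ is convex on the star. Otherwise
contract the internal edges within each span. Then repeatedly contract an
internal edge joining a vertex outside all spans to a vertex in a span. The
spans stay disjoint, and the final tree has $j$ internal vertices and $j-1$
internal edges. This gives the stated cover.

Conversely, take $Y\subseteq X$ of size $2\lfloor n/2\rfloor$. The pairs of
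$M_T(Y)$, with one singleton if $n$ is odd, form a partition in $\Pi(T)$. On any
tree where it is convex, the pairs have disjoint spans, each containing an
internal vertex. Such a tree has at least $\lfloor n/2\rfloor-1$ internal edges.

For the remaining parts, let $E$ be a set of pairwise vertex-disjoint internal
edges, and let $F_E$ be the partition obtained by deleting them. Every internal
vertex keeps degree at least 2, so each component is the span of its taxa.
Consequently $F_E$ is not convex on $T/C$ when $C\cap E\ne\emptyset$.

(b) If $e_1\in C_1$ and $e_2\in C_2$ are equal or vertex-disjoint, then
$F_{\{e_1,e_2\}}$ is convex on neither contraction. This proves necessity.

Now assume the adjacency condition, and suppose that $F\in\Pi(T)$ is convex on
neither contraction. Each $C_i$ then contains a path $P_i$ that joins two spans
and uses no edge of a span. If $P_1$ is a single edge, all four edges adjacent
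to it lie in spans, which leaves no edge for $P_2$. So $P_1$, and likewise
$P_2$, has at least two edges. But only one edge of a binary tree is adjacent to
both of two consecutive edges of $P_1$, a contradiction.

(c) Let each internal vertex independently select one of its three edges,
uniformly at random. Let $E$ consist of the internal edges selected at both
ends. These are pairwise vertex-disjoint. The edges of $T$ can be properly
colored with three colors, so a set $C$ of at least $k$ internal edges contains
at least $k/3$ pairwise disjoint ones. These belong to $E$ independently, each
with probability $1/9$. Thus $F_E$ is convex on $T/C$ with probability at most
$(8/9)^{k/3}$. It is always convex on some member of a cover, and the union
bound gives the result.
\end{proof}

\end{document}
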